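# A MINIMAX INEQUALITY AND FIXED POINT THEOREMS FOR INWARD KAKUTANI MAPS IN HAUSDORFF TOPOLOGICAL VECTOR SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The theorem of Halpern and Bergman [13] provides a fixed point for a continuous weakly inward or weakly outward map on a compact convex set, provided that the continuous linear functionals separate the points of the space. The set-valued versions due to Browder [2], Fan [10], Halpern [12] and Park [16] retain this hypothesis or assume local convexity. Ding and Tan [7, Theorems 5 and 6] allow arbitrary topological vector spaces and non-compact domains, but they need an auxiliary function which is continuous and convex in its second variable. On $L^p[0,1]$, $0<p<1$, every continuous convex function is constant, and their hypotheses then force every point to be fixed.

For self-maps, the removal of local convexity is the subject of Cauty's work on the Schauder conjecture [3, 4]; his survey [5] discusses the history and the set-valued case. This does not settle the question for inward maps. An inward map $g$ on $X$ satisfies $y+t(y)(g(y)-y)\in X$ for some $t(y)>0$, but it may be impossible to choose $t$ locally bounded away from zero, so the evident reduction to a self-map fails.

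In this paper we show that *every inward or outward upper semicontinuous map with non-empty compact convex values, defined on a non-empty compact convex subset of any Hausdorff topological vector space, has a fixed point*. The same is true on non-compact convex sets under a coercivity condition of Ding–Tan type (Theorem 4). For weakly inward maps the situation is the opposite: *in a complete metrizable space, the corresponding statement for compact convex sets holds if and only if the dual separates points* (Theorem 5 and Corollary 3). We first prove a selection theorem. From it we derive a minimax inequality for families of partially defined maps, which contains both the Hausdorff case of the Ding–Tan inequality and the Kakutani theorem without local convexity. The same method gives an existence theorem for equilibrium points, and the positive fixed point results follow from that.

The idea of replacing continuous approximations by chain maps comes from Cauty [4, 5]; see also Banakh–Cauty [1] and Valov [18]. We use no results from those papers. Our proof rests on a Borsuk–Ulam argument in the manner of Yang [19] and Conner–Floyd [6], applied to the midpoint operation, whose effect on homology was studied by Eckmann [8]. Allowing one prescribed error for each member of a countable cover is a device familiar from Haver's property C [14].

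**2. Preliminaries.** Throughout, $E$ is a real Hausdorff topological vector space with dual $E^*$, and compact spaces are Hausdorff. As in [7], $2^X$ and $\mathcal F(X)$ stand for the families of non-empty subsets and of non-empty finite subsets of $X$. A *polytope* is the convex hull of a member of $\mathcal F(E)$. For a set $\Omega$ of pairs we write $\Omega(y)=\{x:(y,x)\in\Omega\}$.

A *Kakutani map* is an upper semicontinuous map into $2^E$ with compact convex values. On a compact space, a map with non-empty convex values is a Kakutani map exactly when its graph is compact. For convex $Y\subset E$ and $y\in E$, put
$$\operatorname{cone}(Y-y)=\bigcup_{\lambda>0}\lambda(Y-y),\qquad I_Y(y)=y+\operatorname{cone}(Y-y),\qquad O_Y(y)=y-\operatorname{cone}(Y-y).$$
A map $G:X\to2^E$ on a convex set $X$ is *inward* (resp. *outward*) if $G(y)$ meets $I_X(y)$ (resp. $O_X(y)$) for all $y\in X$. It is *weakly inward* (resp. *weakly outward*) if $G(y)$ meets the closure of that set for all $y\in X$.

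All chains, homology and cohomology have coefficients in $\mathbb Z_2$. We denote by $\mathcal C(N)$ the chain complex of a finite simplicial complex $N$, and by $\mathcal S(U)$ the singular complex of a space $U$. Both are augmented by the empty simplex $\emptyset$ in degree $-1$, and chain maps are required to send $\emptyset$ to $\emptyset$. The *support* $|c|$ of a singular chain $c$ is the union of the images of the simplices occurring in $c$. The *nerve* of sets $B_1,\dots,B_r$ consists of $\emptyset$ and the non-empty $s\subset\{1,\dots,r\}$ with $\bigcap_{j\in s}B_j\ne\emptyset$.

The *join* of singular simplices $\sigma,\tau$ of dimensions $p,q$ in a polytope is the $(p+q+1)$-simplex given in barycentric coordinates by
$$(\sigma*\tau)((1-t)a,tb)=(1-t)\sigma(a)+t\tau(b).$$
Extended bilinearly, with unit $\emptyset$, the join is associative and satisfies $\partial(c*c')=\partial c*c'+c*\partial c'$.

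The first lemma is a form of the usual Lefschetz–Hopf argument.

LEMMA 1. *Let $B_1,\dots,B_r$ be a closed cover of a polytope $P$, with nerve $N$, and let $\zeta:\mathcal C(N)\to\mathcal S(P)$ be a chain map. Then $|\zeta(s)|\cap\bigcap_{j\in s}B_j\neq\emptyset$ for some non-empty $s\in N$.*

Proof. Consider the finite family of compact sets $B_j$ and $|\zeta(s)|$. There is $\delta>0$ such that any subfamily whose members all meet one set of diameter less than $\delta$ has a common point. The subcomplex $\mathcal S^\delta\subset\mathcal S(P)$ generated by the simplices of diameter less than $\delta$ is acyclic. For such a simplex $\tau$, the set $s(\tau)=\{j:B_j\cap|\tau|\ne\emptyset\}$ is a non-empty simplex of $N$. By the acyclic carrier theorem there is a chain map $\nu:\mathcal S^\delta\to\mathcal C(N)$ such that $\nu(\tau)$ is a sum of faces of $s(\tau)$.

Take an iterate $\mathrm{Sd}^q$ of barycentric subdivision such that $\mathrm{Sd}^q\zeta$ has values in $\mathcal S^\delta$, and let $\psi=\nu\,\mathrm{Sd}^q\zeta$. As $\psi$ factors through an acyclic complex, the Hopf trace formula shows that its traces in the degrees $\ge-1$ add up to $0$. The trace in degree $-1$ is $1$, so some non-empty $s$ occurs in $\psi(s)$. Hence $s\subset s(\tau)$ for a simplex $\tau$ occurring in $\mathrm{Sd}^q\zeta(s)$. The set $|\tau|$ lies in $|\zeta(s)|$ and meets every $B_j$, $j\in s$. The choice of $\delta$ gives the conclusion. ∎

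The next lemma takes the place of local convexity. It uses Thom's theorem [17] (see also [6]): for any space $U$, every class in $H_k(U;\mathbb Z_2)$ has the form $g_*[M]$, where $M$ is a closed smooth $k$-manifold and $g:M\to U$ is continuous.

LEMMA 2. *Let $U\subset U'\subset E$. Suppose that $U$ is the union of relatively open sets $U_1,\dots,U_n$ with $\frac12(U_i+U_i)\subset U'$ for each $i$. Then the map $H_k(U)\to H_k(U')$ is zero for every $k>n$.*

Proof. Suppose that it is non-zero for some $k>n$. Then there are a closed smooth $k$-manifold $M$, a continuous $g:M\to U$ and $\alpha\in H^k(U')$ with $\langle g^*\alpha,[M]\rangle=1$. Let $\varphi=(\varphi_1,\dots,\varphi_n):M\to\mathbb R^n$ be a partition of unity subordinate to the sets $g^{-1}(U_i)$. The open symmetric set
$$R=\bigcup_{i=1}^n g^{-1}(U_i)\times g^{-1}(U_i)$$
contains every pair $(a,b)$ with $\varphi(a)=\varphi(b)$. The formula $m(a,b)=\frac12(g(a)+g(b))$ defines a symmetric continuous map $m:R\to U'$.

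Give $M$ a Riemannian metric. For small $\rho>0$, the map $(a,v)\mapsto(\exp_av,\exp_a(-v))$ embeds the bundle of discs $\|v\|\le\rho$ in $R$ as a tubular neighbourhood of the diagonal. Remove the part $\|v\|<\rho$ from $M\times M$ and divide by the involution $(a,b)\mapsto(b,a)$, which acts freely on what is left. The result is a compact $2k$-manifold $Q$ whose boundary is the projectivized tangent bundle $\pi:\partial Q\to M$. Let $w\in H^1(Q)$ be the class of the double covering.

Let $Q_1$ and $Q_2$ be the open subsets of $Q$ determined by $R$ and by $\{(a,b):\varphi(a)\ne\varphi(b)\}$, respectively. They cover $Q$, and $\partial Q\subset Q_1$. The map $m$ descends to $Q_1$; put $\beta=m^*\alpha\in H^k(Q_1)$.

Normalizing $\varphi(a)-\varphi(b)$ gives an equivariant map from the double cover of $Q_2$ to $S^{n-1}$. Thus $w^n$ vanishes on $Q_2$, and so it is the image of some $e\in H^n(Q,Q_2)$. By excision, the product
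$$(e|_{Q_1})\,\beta\in H^{n+k}(Q_1,Q_1\cap Q_2)\cong H^{n+k}(Q,Q_2)$$
determines a class $\gamma\in H^{n+k}(Q)$ with $\gamma|_{Q_1}=w^n\beta$.

Shrinking $v$ to $0$ gives a homotopy in $U'$ from $m|_{\partial Q}$ to $g\pi$. Also, $w$ restricts to the generator of the cohomology ring of each fibre $\mathbb RP^{k-1}$ of $\pi$. Therefore
$$\langle w^{k-n-1}\gamma,[\partial Q]\rangle=\langle w^{k-1}\pi^*g^*\alpha,[\partial Q]\rangle=\langle g^*\alpha,[M]\rangle=1.$$
This is impossible, because $w^{k-n-1}\gamma$ is a class on $Q$ and $\partial Q$ bounds in $Q$. ∎

LEMMA 3. *Let $d\geq 1$, and let $L$ be a subcomplex of a finite complex $N$ containing all simplices of $N$ of dimension at most $d$. Let $\mathcal S\subset\mathcal S'$ be augmented chain complexes such that every cycle of $\mathcal S$ of degree at least $d$ bounds in $\mathcal S'$. Then each chain map $\zeta:\mathcal C(L)\to\mathcal S$ extends to a chain map $\mathcal C(N)\to\mathcal S'$.*

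Proof. Since we work over a field, there are homogeneous chains $a_\mu,h_\nu\in\mathcal C(N)$ with $\partial h_\nu\in\mathcal C(L)$ such that the $a_\mu$, $\partial a_\mu$ and $h_\nu$ project to a basis of $\mathcal C(N)/\mathcal C(L)$. Each $h_\nu$ has degree greater than $d$. Put $\zeta(a_\mu)=\zeta(\partial a_\mu)=0$, and let $\zeta(h_\nu)$ be a chain of $\mathcal S'$ whose boundary is the cycle $\zeta(\partial h_\nu)$. ∎

**3. A selection theorem.** Let $Z$ be a compact space, $P\subset E$ a polytope and $\Omega$ a set of pairs. A *chain selection of $\Omega$ over $Z$ in $P$* consists of a finite closed cover $B_1,\dots,B_r$ of $Z$, with nerve $N$, and a chain map $\zeta:\mathcal C(N)\to\mathcal S(P)$ such that
$$B_j\times|\zeta(s)|\subset\Omega\qquad\text{whenever } j\in s\in N.$$
A chain selection over $Z$ restricts to one over any closed subset of $Z$. Over the empty set a chain selection always exists.

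THEOREM 1. *Let $Y\subset E$ be non-empty and convex, let $Z$ be a compact space, and let $T$ be a Kakutani map on $Z$ with values contained in $\overline Y$. Then every open set $\Omega\subset Z\times E$ containing the graph of $T$ has a chain selection over $Z$ in some polytope $P\subset Y$.*

Proof. We may suppose $Z\ne\emptyset$. We first fix a coarse cover of $Z$ and a degree $d$. We then define $\zeta$ on a much finer cover, affinely up to degree $d$ and by Lemma 3 in higher degrees.

*Step 1.* By compactness of the values and upper semicontinuity, there are compact sets $A_1,\dots,A_n$ whose interiors cover $Z$, and an open balanced neighbourhood $V$ of $0$, such that the compact sets $Q_k=T(A_k)$ satisfy
$$A_k\times(Q_k+V)\subset\Omega,\qquad k=1,\dots,n.\tag{3.1}$$
Choose open balanced neighbourhoods $V_0,\dots,V_n=V$ of $0$ with $V_{l-1}+V_{l-1}+V_{l-1}+V_{l-1}\subset V_l$. For non-empty $\sigma\subset\{1,\dots,n\}$ put $Q_\sigma=\bigcap_{k\in\sigma}Q_k$ and
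$$\mathcal S_{\sigma,l}=\bigcup_P\mathcal S\big(P\cap(Q_\sigma+V_l)\big),$$
where $P$ runs over the polytopes in $Y$. This union is directed, so it is a chain complex.

For $l\ge1$, the set $Q_\sigma+V_{l-1}$ is covered by finitely many open sets $a+V_{l-1}+V_{l-1}$ with $a\in Q_\sigma$. The midpoint of two points of one such set lies in $Q_\sigma+V_l$. The number of these sets does not depend on $P$. By Lemma 2 there is therefore a single $d\ge1$ such that, for all $\sigma$ and all $l\geq1$,
$$\text{every cycle of }\mathcal S_{\sigma,l-1}\text{ of degree at least }d\text{ bounds in }\mathcal S_{\sigma,l}.\tag{3.2}$$

*Step 2.* Let $W$ be an open balanced neighbourhood of $0$ such that the sum of $2d+2$ copies of $W$ lies in $V_0$. Each $z\in Z$ has an open neighbourhood $O_z$ such that

(a) $O_z\subset A_k$ for some $k$;

(b) $O_z\cap A_k=\emptyset$ whenever $z\notin A_k$;

(c) $T(O_z)\subset T(z)+W$.

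Shrinking a finite open star refinement of $\{O_z\}$, we obtain a cover of $Z$ by non-empty closed sets $B_1,\dots,B_r$, with nerve $N$, having the following property: for each non-empty $s\in N$ there is $z_s\in Z$ with $\bigcup_{j\in s}B_j\subset O_{z_s}$. Define
$$\sigma(s)=\{k:B_j\subset A_k\text{ for all }j\in s\}.$$
By (a), $\sigma(s)\ne\emptyset$. If $s'\subset s$ then $\sigma(s')\supset\sigma(s)$. By (b), $z_s\in A_k$ for each $k\in\sigma(s)$, so that $T(z_s)\subset Q_{\sigma(s)}$.

Since $T(B_j)\subset\overline Y$, we can pick $x_j\in Y\cap(T(B_j)+W)$. For $s=\{j_0<\dots<j_p\}\in N$ with $p\le d$, let $\zeta(s)$ be the affine simplex with vertices $x_{j_0},\dots,x_{j_p}$. This defines a chain map on the $d$-skeleton of $N$. By (c), the vertices of $\zeta(s)$ lie in $T(z_s)+W+W$. As $T(z_s)$ is convex and $W$ is balanced, $|\zeta(s)|\subset T(z_s)+V_0$. Thus $\zeta(s)\in\mathcal S_{\sigma(s),0}$.

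*Step 3.* We extend $\zeta$ by descending induction on the cardinality $\#\sigma(s)$, in such a way that
$$\zeta(s)\in\mathcal S_{\sigma(s),\,n+1-\#\sigma(s)}.\tag{3.3}$$
Fix $\sigma$, put $l=n+1-\#\sigma$, and suppose that the simplices $s$ with $\#\sigma(s)>\#\sigma$ have been treated. Consider the subcomplexes
$$N_\sigma=\{s\in N:\sigma(s)\supset\sigma\},\qquad L_\sigma=\{s\in N_\sigma:\dim s\le d\text{ or }\sigma(s)\ne\sigma\}.$$
On $\mathcal C(L_\sigma)$ the map $\zeta$ is already defined, and its values lie in $\mathcal S_{\sigma,l-1}$. By (3.2) and Lemma 3 it extends to a chain map $\mathcal C(N_\sigma)\to\mathcal S_{\sigma,l}$. The new simplices all satisfy $\sigma(s)=\sigma$. Hence (3.3) holds for them, and the extensions for different $\sigma$ of the same cardinality do not conflict.

We obtain a chain map on $\mathcal C(N)$. As $N$ is finite, all its values are supported in one polytope $P\subset Y$. Finally, if $j\in s$ and $k\in\sigma(s)$, then $B_j\times|\zeta(s)|\subset A_k\times(Q_k+V)\subset\Omega$ by (3.3) and (3.1). ∎

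The following two lemmas allow us to combine chain selections over different closed sets.

LEMMA 4. *Let $Z$ be a closed subset of a compact space $Z'$, and suppose that $\Omega\cap(Z'\times P)$ is open in $Z'\times P$. If $\Omega$ has a chain selection over $Z$ in $P$, then it has one in $P$ over a compact neighbourhood of $Z$ in $Z'$.*

Proof. Let $(B_j)$ and $\zeta$ form the given selection. Since supports are compact,
$$O_j=\{z\in Z':\{z\}\times|\zeta(s)|\subset\Omega\text{ for all }s\ni j\}$$
is an open set containing $B_j$. By the swelling theorem for finite families of closed sets in a normal space [9, Section 7.1], the $B_j$ have compact neighbourhoods $B_j'\subset O_j$ with the same nerve. These sets and $\zeta$ form the required selection. ∎

LEMMA 5. *Let $D\subset E$ be non-empty, compact and convex, and let $(Z_i)_{i\in I}$ be a cover of $D$ by closed subsets. Suppose that for each $i\in I$ the set $\Omega_i$ has a chain selection over $Z_i$ in a polytope $P_i\subset D$, and that $\Omega_i\cap(D\times P_i)$ is open in $D\times P_i$. Then there are $y\in D$, $J\in\mathcal F(I)$ and points $x_i\in\Omega_i(y)$, one for each $i\in J$, such that $y\in\operatorname{co}\{x_i:i\in J\}$.*

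Proof. By Lemma 4 and compactness we may assume that $I=\{1,\dots,m\}$. Let the $i$th selection consist of the sets $B_{ij}$, with nerve $N_i$, and the chain map $\zeta_i$. The sets $B_{ij}\cap P$ cover the polytope $P=\operatorname{co}(P_1\cup\dots\cup P_m)\subset D$; let $N$ be their nerve. For $s\in N$ we have $s_i=\{j:(i,j)\in s\}\in N_i$. By the boundary formula for joins,
$$\zeta(s)=\zeta_1(s_1)*\dots*\zeta_m(s_m)$$
defines a chain map $\mathcal C(N)\to\mathcal S(P)$.

Lemma 1 gives a non-empty $s\in N$ and a point $y\in|\zeta(s)|$ lying in $B_{ij}$ for all $(i,j)\in s$. Let $J=\{i:s_i\ne\emptyset\}$. Then $y$ is a convex combination of points $x_i\in|\zeta_i(s_i)|$, $i\in J$. Taking any $j\in s_i$, we get $(y,x_i)\in B_{ij}\times|\zeta_i(s_i)|\subset\Omega_i$. ∎

**4. A minimax inequality.** In the following inequality the test points of Ky Fan's theorem [11] are replaced by Kakutani maps, each defined only on a part of $X$.

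THEOREM 2. *Let $X\subset E$ be non-empty and convex. For each $i$ in an index set $I$, let $Z_i\subset X$ be non-empty and compact, let $Y_i\subset X$ be convex, let $T_i:Z_i\to2^{Y_i}$ be a Kakutani map, and let $f_i:Y_i\times X\to\mathbb R\cup\{-\infty,\infty\}$. Assume that*

(i) *each $f_i$ is lower semicontinuous on $Y_i\times C$ for every compact $C\subset X$;*

(ii) *if $J\in\mathcal F(I)$, $x_i\in Y_i$ for $i\in J$, and $y\in\operatorname{co}\{x_i:i\in J\}$, then $\min_{i\in J}f_i(x_i,y)\le0$;*

(iii) *there are non-empty compact sets $X_0,K\subset X$, with $X_0$ convex, such that the $Z_i$ cover $K$, and each point of $X\setminus K$ lies in some $Z_i$ for which $T_i(z)\subset\operatorname{co}(X_0\cup\{z\})$ for all $z\in Z_i$.*

*Then for some $i\in I$,*
$$\min_{y\in Z_i}\ \min_{x\in T_i(y)}f_i(x,y)\le0.$$

Proof. Suppose not. Then $\Omega_i=\{(y,x)\in X\times Y_i:f_i(x,y)>0\}$ contains the graph of $T_i$ for every $i$. By (i), its trace on $Z_i\times Y_i$ is the trace of an open subset of $Z_i\times E$. Theorem 1 therefore gives a chain selection of $\Omega_i$ over $Z_i$ in a polytope $P_i\subset Y_i$. By Lemma 4 there is also one in $P_i$ over a compact neighbourhood $Z_i'$ of $Z_i$ in $Z_i\cup K$. Choose $I_0\in\mathcal F(I)$ with $K\subset\bigcup_{i\in I_0}Z_i'$, and put
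$$D=\operatorname{co}\Big(X_0\cup\bigcup_{i\in I_0}P_i\Big).$$
This is a compact convex subset of $X$.

For $i\in I_0$, restrict the selection to $Z_i'\cap D$. A point of $D$ outside these sets is not in $K$. By (iii) it lies in some $Z_i$, necessarily with $i\notin I_0$, such that $T_i$ maps $Z_i\cap D$ into the convex set $Y_i\cap D$. For each such $i$, Theorem 1 gives a chain selection of $\Omega_i$ over $Z_i\cap D$ in a polytope contained in $Y_i\cap D$. Lemma 5 now applies, and its conclusion contradicts (ii). ∎

Passing from $f_i$ to the set where it is positive, and from a set to its characteristic function, we obtain an equivalent statement.

THEOREM 2′ (Geometric Form). *Let $X$, $Z_i$, $Y_i$ and $T_i$ be as in Theorem 2, and assume* (iii). *For each $i$, let $\Omega_i\subset X\times Y_i$ contain the graph of $T_i$ and have open trace on $C\times Y_i$ for every compact $C\subset X$. Then there are $y\in X$, $J\in\mathcal F(I)$ and points $x_i\in\Omega_i(y)$, one for each $i\in J$, with $y\in\operatorname{co}\{x_i:i\in J\}$.*

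Theorem 2 contains the Hausdorff case of [7, Theorem 1]. Indeed, if the conclusion of that theorem fails for $f$, then for each $y\in X$ there is $x_y\in X$ with $f(x_y,y)>0$, and we can take $x_y\in\operatorname{co}(X_0\cup\{y\})$ when $y\notin K$. The choices $I=X$, $Z_y=\{y\}$, $Y_y=T_y(y)=\{x_y\}$ and $f_y=f$ then contradict Theorem 2.

At the other extreme, let $X$ be compact and let $I$ have one element, with $Z_i=Y_i=X$ and $f_i$ the characteristic function of $\{(x,y):x\ne y\}$. Theorem 2 then says that every Kakutani self-map of $X$ has a fixed point (compare [5]).

**5. Application to the existence of an equilibrium point.** An *equilibrium point* of $F:X\to2^E$ is a point $\widehat y$ with $0\in F(\widehat y)$. Let $A\subset X$ and let $Y\subset E$ be convex. We say that $F$ is *tangent to $Y$ on $A$* if every neighbourhood of $0$ contains a non-empty convex set $C$ such that
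$$(F(y)+C)\cap\operatorname{cone}(Y-y)\ne\emptyset\qquad\text{for all }y\in A.$$
This holds in each of the following cases:

(T1) $F(y)$ meets $\operatorname{cone}(Y-y)$ for all $y\in A$ (take $C=\{0\}$);

(T2) $E$ is locally convex and $F(y)$ meets the closure of $\operatorname{cone}(Y-y)$ for all $y\in A$ (take for $C$ a convex neighbourhood of $0$).

We need two more lemmas. The first exploits the fact that Lemma 5 uses only one point from each $\Omega_i(y)$.

LEMMA 6. *Let $\Gamma$ be the graph of a Kakutani map on a compact subset of $E$, and let $\Theta_0\subset E\times E$ be an open set containing $\Gamma$. Then there are open sets $\Theta_0\supset\Theta_1\supset\Theta_2\supset\cdots\supset\Gamma$ with the following property. If $y\in E$, $m\ge1$, $J\subset\{1,\dots,m\}$, $u_n\in\Theta_n(y)$ for $n\in J$, and $\Lambda$ is a possibly empty convex subset of $\Theta_m(y)$, then*
$$\operatorname{co}(\Lambda\cup\{u_n:n\in J\})\subset\Theta_0(y).$$

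Proof. Given $\Theta_{n-1}$, we claim that for some open neighbourhood $W$ of $0$ the set $\Theta_n=\Gamma+(W\times W)$ satisfies
$$u,u'\in\Theta_n(y),\ \ 0\le t\le1\quad\Longrightarrow\quad(1-t)u+tu'\in\Theta_{n-1}(y).\tag{5.1}$$
Otherwise each $W$ yields a counterexample $(y_W,u_W,u_W',t_W)$. Since $\Gamma$ is compact, a subnet converges to some $(y,u,u',t)$ with $(y,u),(y,u')\in\Gamma$. The values of the map are convex, so $(y,(1-t)u+tu')\in\Gamma\subset\Theta_{n-1}$. This contradicts the openness of $\Theta_{n-1}$ and proves the claim. Taking $u=u'$ in (5.1) gives $\Theta_n\subset\Theta_{n-1}$.

Now put $\Lambda_m=\Lambda$. For $n=m,\dots,1$, let $\Lambda_{n-1}=\operatorname{co}(\Lambda_n\cup\{u_n\})$ if $n\in J$, and $\Lambda_{n-1}=\Lambda_n$ otherwise. By (5.1) and descending induction, $\Lambda_n\subset\Theta_n(y)$ for every $n\le m$. The case $n=0$ is the assertion. ∎

LEMMA 7. *Let $Y,C\subset E$ be non-empty convex sets, let $F$ be a Kakutani map on a compact set $A\subset Y$, and let $\Theta\subset E\times E$ be an open set containing its graph. For a positive integer $n$, put*
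$$\Omega=\{(y,x)\in E\times E:n(x-y)\in\Theta(y)+C\}.$$
*Then $\Omega$ is open, and it has a chain selection in a polytope $P\subset Y$ over a compact set $Z\subset A$ which contains every $y\in A$ such that $F(y)+C$ meets $\lambda(\overline Y-y)$ for some $\lambda\in(0,n]$.*

Proof. The set $\Omega$ is the union of the open sets obtained by fixing one point of $C$. Put $Y'=Y-n^{-1}C$ and
$$T(y)=(y+n^{-1}F(y))\cap\overline{Y'}\qquad(y\in A).$$
The graph of $T$ is compact and its values are convex. Hence $Z=\{y\in A:T(y)\ne\emptyset\}$ is compact, and $T$ is a Kakutani map on $Z$.

Suppose that $u+c=\lambda(x-y)$ with $u\in F(y)$, $c\in C$, $x\in\overline Y$ and $0<\lambda\le n$. Then $y+n^{-1}(u+c)\in\overline Y$, so $y+n^{-1}u\in\overline{Y'}$ and $y\in Z$.

By Theorem 1, the open set $\Omega'=\{(y,x):n(x-y)\in\Theta(y)\}$ has a chain selection $(B_j),\zeta$ over $Z$ in a polytope $P'\subset Y'$. Write the vertices of $P'$ as $x_k-n^{-1}c_k$ with $x_k\in Y$ and $c_k\in C$, and let $P$ be the convex hull of the $x_k$. Triangulate $P'$ without new vertices. Let $h:P'\to P$ send $x_k-n^{-1}c_k$ to $x_k$ and be affine on each simplex. Then $h(x)-x\in n^{-1}C$ for all $x\in P'$, so $(y,x)\in\Omega'$ implies $(y,h(x))\in\Omega$. Thus $(B_j)$ and $h_\#\zeta$ form the required selection. ∎

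THEOREM 3. *Let $X\subset E$ be non-empty and convex, and let $F:X\to2^E$ be a Kakutani map on each compact subset of $X$. Assume that there are non-empty compact sets $X_0,K\subset X$, with $X_0$ convex, such that*

(i) *$F$ is tangent to $\overline X$ on $K$;*

(ii) *$F$ is tangent to $X_0$ on $X\setminus K$.*

*Then $F$ has an equilibrium point in $X$.*

Proof. Suppose that $0\notin F(y)$ for all $y\in X$. We build one family of chain selections over $K$, which determines a compact convex set $D$, and a second family over the rest of $D$.

Since $F(K)$ is compact, there is a closed neighbourhood $V_0$ of $0$ disjoint from $F(K)$. Let $V$ be a balanced neighbourhood of $0$ with $V+V\subset V_0$, and let $C\subset V$ be a convex set given by (i). Apply Lemma 6 to $F|_K$ and $\Theta_0=E\times(E\setminus V_0)$, and put
$$\Omega_n=\{(y,x):n(x-y)\in\Theta_n(y)+C\},\qquad n\ge1.$$
By Lemma 7, with $Y=X$ and $A=K$, each $\Omega_n$ has a chain selection in a polytope $P_n\subset X$ over a compact subset of $K$, and these subsets cover $K$. By Lemma 4 and compactness, there are $m\ge1$ and compact sets $Z_1,\dots,Z_m$ with union $K$ such that $\Omega_n$ has a chain selection over $Z_n$ in $P_n$. Let
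$$D=\operatorname{co}(X_0\cup P_1\cup\dots\cup P_m),$$
a compact convex subset of $X$.

Choose a closed balanced neighbourhood $V^*\subset V$ of $0$ disjoint from the compact set $F(D)$, and let $C^*\subset V^*$ be a convex set given by (ii). The graph of $F|_D$ is compact, so $\{y\in D:F(y)\subset\Theta_m(y)\}$ is open in $D$. It contains $K\cap D$, and hence it contains a compact set $L$ whose interior $O$ relative to $D$ contains $K\cap D$. The set
$$\Theta_0^*=\Theta_m\cup\big((E\setminus L)\times(E\setminus V^*)\big)$$
is open and contains the graph of $F|_D$. Moreover,
$$\Theta_0^*(y)\cap V^*=\emptyset\ \text{ for all }y,\qquad\Theta_0^*(y)=\Theta_m(y)\ \text{ for }y\in L.\tag{5.2}$$
Apply Lemma 6 to $F|_D$ and $\Theta_0^*$ to get sets $\Theta_n^*$, and put
$$\Omega_n^*=\{(y,x):n(x-y)\in\Theta_n^*(y)+C^*\},\qquad n\ge1.$$
By Lemma 7, with $Y=A=D$, each $\Omega_n^*$ has a chain selection in a polytope contained in $D$ over a compact set $Z_n^*\subset D$. Since $X_0\subset D$, the choice of $C^*$ shows that the $Z_n^*$ cover $D\setminus K$.

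We now apply Lemma 5 to the family consisting of the sets $\Omega_n\cap(O\times E)$ over $Z_n\cap D$, for $1\le n\le m$, and the sets $\Omega_n^*$ over $Z_n^*$, for $n\ge1$. We obtain $y\in D$ and finite sets $J\subset\{1,\dots,m\}$ and $J^*\subset\{1,2,\dots\}$, not both empty, such that $y$ is a convex combination of points
$$y+n^{-1}(u_n+c_n)\quad(n\in J),\qquad y+n^{-1}(u_n^*+c_n^*)\quad(n\in J^*),$$
where $u_n\in\Theta_n(y)$, $c_n\in C$, $u_n^*\in\Theta_n^*(y)$ and $c_n^*\in C^*$. In addition, $y\in O$ if $J\ne\emptyset$.

Subtracting $y$ and renormalizing the weights, we see that $0$ is a convex combination of the vectors $u_n+c_n$ and $u_n^*+c_n^*$. As $C$ and $C^*$ are convex, this gives
$$u=-\mu c-(1-\mu)c^*,\tag{5.3}$$
where $u$ lies in the convex hull of all the $u_n$ and $u_n^*$, $c\in C$, $c^*\in C^*$, and $\mu\in[0,1]$ is the total weight of the terms indexed by $J$. By Lemma 6, the set $\Lambda=\operatorname{co}\{u_n^*:n\in J^*\}$ is contained in $\Theta_0^*(y)$.

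*Case 1:* $J=\emptyset$. Then $\mu=0$, and $u=-c^*$ belongs to both $\Lambda$ and $V^*$. This contradicts (5.2).

*Case 2:* $J\ne\emptyset$. Then $y\in L$, so $\Lambda\subset\Theta_m(y)$ by (5.2). Lemma 6 yields $u\in\Theta_0(y)=E\setminus V_0$. But (5.3) gives $u\in V+V\subset V_0$, again a contradiction. ∎

**6. Fixed point theorems.** We can now prove the main result.

THEOREM 4. *Let $X$ be a non-empty convex set in a Hausdorff topological vector space $E$, and let $G:X\to2^E$ have compact convex values and be upper semicontinuous on each compact subset of $X$. Assume that there are non-empty compact sets $X_0,K\subset X$, with $X_0$ convex, such that*

(i) *$G(y)\cap I_{\overline X}(y)\ne\emptyset$ for every $y\in K$;*

(ii) *$G(y)\cap I_{X_0}(y)\ne\emptyset$ for every $y\in X\setminus K$.*

*Then $G$ has a fixed point. The same is true if $I$ is replaced by $O$ in both conditions.*

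Proof. Put $F(y)=G(y)-y$ in the inward case and $F(y)=y-G(y)$ in the outward case. By (T1), $F$ satisfies the hypotheses of Theorem 3. An equilibrium point of $F$ is a fixed point of $G$. ∎

COROLLARY 1. *Let $X$ be a non-empty compact convex set in a Hausdorff topological vector space $E$. Every inward or outward Kakutani map $G:X\to2^E$ has a fixed point. If $G$ is outward, then also $X\subset G(X)$.*

Proof. For the first assertion take $X_0=K=X$ in Theorem 4. For the second, fix $x_0\in X$ and put $F(y)=x_0-G(y)$. If $y-\lambda(x-y)\in G(y)$ with $x\in X$ and $\lambda>0$, then $F(y)$ contains
$$(x_0-y)+\lambda(x-y)=(1+\lambda)\Big(\frac{x_0+\lambda x}{1+\lambda}-y\Big)\in\operatorname{cone}(X-y).$$
By Theorem 3, $x_0\in G(\widehat y)$ for some $\widehat y\in X$. ∎

For inward and outward maps, Corollary 1 removes the separation hypothesis from the theorem of Halpern–Bergman [13] and local convexity from its versions for Kakutani maps [2, 10]. Theorem 3 also recovers the locally convex theory: using (T2) instead of (T1) in the proof of Theorem 4 gives the following.

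COROLLARY 2. *If $E$ is locally convex, Theorem 4 remains true when the inward or outward sets in* (i) *and* (ii) *are replaced by their closures.*

Corollary 2 includes [7, Corollary 3], where $E$ is normed and $G$ is continuous on compact sets. The next theorem shows that in general the closures cannot be allowed.

THEOREM 5. *Let $E$ be a complete metrizable topological vector space, and let $H$ be a separable linear subspace of $E$ on which every member of $E^*$ vanishes. Then there is a non-empty compact convex set $X\subset E$ such that*
$$H\subset\overline{\operatorname{cone}(X-y)}\qquad\text{for every }y\in X.$$
*In particular, for each $a\in H$ the translation $y\mapsto y+a$ is both weakly inward and weakly outward on $X$.*

Proof. Let $\|\cdot\|$ be a complete F-norm defining the topology, so that $\|tx\|\le\|x\|$ for $|t|\le1$ (see [15]). Choose a sequence $(a_n)$ in $H$ having every point of $H$ as a cluster point.

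The convex hull of $\{v:\|v\|<1/n\}$ is an open convex neighbourhood of $0$. It contains $a_n$, for otherwise the Hahn–Banach theorem would give $\varphi\in E^*$ with $\varphi(a_n)>0$. Write $a_n=\sum_k\lambda_{nk}v_{nk}$ as a finite convex combination with $\lambda_{nk}>0$ and $\|v_{nk}\|<1/n$, and put $w_{nk}=a_n-v_{nk}$. Then
$$\sum_k\lambda_{nk}w_{nk}=0,\qquad\|w_{nk}-a_n\|<1/n.\tag{6.1}$$
Choose $\varepsilon_n>0$ with $\sum_k\|\varepsilon_nw_{nk}\|<2^{-n}$, and define
$$X=\Big\{\sum_n\sum_kt_{nk}\varepsilon_nw_{nk}:0\le t_{nk}\le1\Big\}.$$
The series converges uniformly in $(t_{nk})$. Thus $X$ is a continuous affine image of the Hilbert cube, and so it is compact and convex.

Let $y\in X$ have coefficients $(t_{nk})$, and fix $n$. If $t_{nk}=1$ for all $k$, then by (6.1) we may replace these coefficients by $1-\lambda_{nk}$ without changing $y$. So we may assume that $t_{nk}<1$ for some $k$. Then $y+(1-t_{nk})\varepsilon_nw_{nk}\in X$, whence $w_{nk}\in\operatorname{cone}(X-y)$. By (6.1), this cone contains a point within $1/n$ of $a_n$. As $n$ was arbitrary, its closure contains $H$. The last assertion follows because $H=-H$. ∎

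For $E=L^p[0,1]$, $0<p<1$, we have $E^*=\{0\}$ (see [15]) and may take $H=E$. We obtain a compact convex set $X$ on which *every* map into $E$ is weakly inward and weakly outward, including the non-zero translations. By Corollary 1, every inward Kakutani map on this same set has a fixed point.

COROLLARY 3. *For a complete metrizable topological vector space $E$, the following are equivalent:*

(1) *$E^*$ separates the points of $E$;*

(2) *every weakly inward or weakly outward Kakutani map $G:X\to2^E$ on a non-empty compact convex set $X\subset E$ has a fixed point;*

(3) *every continuous single-valued map into $E$ which is both weakly inward and weakly outward on a non-empty compact convex set $X\subset E$ has a fixed point.*

Proof. Assume (1). The weak topology of $E$ is then Hausdorff and locally convex, and it agrees with the original topology on $X$. In the weak topology $G$ is still a weakly inward or weakly outward Kakutani map, so Corollary 2 gives (2). Clearly (2) implies (3). If (1) fails, some $a\ne0$ is annihilated by $E^*$, and Theorem 5 with $H=\mathbb Ra$ shows that (3) fails. ∎

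The implication (1)⇒(2) is known [13, 16]; the converse shows that the hypothesis of Halpern and Bergman is necessary in complete metrizable spaces.

Completeness cannot be omitted from Corollary 3. Let $E$ be the space of dyadic step functions in $L^p[0,1]$, $0<p<1$. It has trivial dual and is the union of an increasing sequence of finite-dimensional subspaces $E_n$. If $X\subset E$ is non-empty, compact and convex, then by Baire's theorem some $X\cap E_n$ has interior in $X$, and convexity gives $X\subset E_n$. Applying Corollary 2 in $E_n$ to $y\mapsto G(y)\cap E_n$, we see that (2) holds in $E$.
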